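# The Query Complexity of Global Optimization under a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin algorithms minimize a non-convex function by sampling from its Gibbs distribution, and their guarantees rest on a Log-Sobolev inequality (LSI) for that distribution. We determine what this assumption allows an arbitrary first-order algorithm to achieve. Let $F:\mathbb R^d\to\mathbb R$ be $L$-smooth, let LSI hold with constant $\alpha$ at inverse temperature $\gamma$, and put $\kappa=\gamma L/\alpha$. The cost of minimizing $F$ to accuracy $\epsilon$ has two thresholds.

Above $\epsilon\asymp Ld/\alpha$, gradient descent suffices. Below it, deterministic algorithms need about $(Ld/\alpha\epsilon)^{d/2}$ queries, even if LSI holds with the same constant at all low temperatures. Randomized algorithms keep a dimension-free cost down to $\epsilon\approx\frac{d}{2\gamma}\log\kappa$. Below this second threshold they also need exponentially many queries, and repeated sampling at one fixed temperature is optimal up to a factor $C^d$ and polynomial terms.

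In particular, there is a class of smooth functions on which Langevin dynamics needs $O(1)$ gradients and every deterministic method needs $2^d$. For averages of $n$ functions, we give a variance-reduced Langevin algorithm with gradient complexity $\tilde O(n+\kappa\sqrt n+\kappa Ld/(\alpha\epsilon))$ everywhere above the second threshold.

## 1 Introduction

### 1.1 Background and Organization

The gradient Langevin Dynamics (GLD) is gradient flow perturbed by Brownian noise. Its stationary law $\nu\propto e^{-\gamma F}$ concentrates near the global minimizers of $F$ when $\gamma$ is large. Raginsky et al. (2017) turned this fact into a non-asymptotic optimization guarantee for dissipative functions, which Xu et al. (2018) refined. Vempala and Wibisono (2019) then showed that sampling requires only two hypotheses, smoothness and LSI.

Kinoshita and Suzuki (2022) extended that analysis to the variance-reduced algorithms SVRG-LD and SARAH-LD and applied it to optimization. Write

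$$\kappa=\frac{\gamma L}{\alpha},\qquad K=\frac{Ld}{\alpha\epsilon}=\frac{\kappa d}{\gamma\epsilon}.$$

Their Theorem 3 minimizes a dissipative average of $n$ functions with $\tilde O((n+\sqrt nK)\kappa^2)$ component gradients, provided the temperature is low enough.

These results are upper bounds for particular algorithms, and the last paper raises questions that such bounds cannot settle. It identifies the Brownian noise as the bottleneck of variance reduction and suggests turning the noise down near the optimum. It also studies annealing and obtains no gain over a constant temperature. Is the noise needed at all? Could annealing, or any other method, extract more accuracy from the same LSI? The answers are not evident. In the low-temperature limit, LSI with bounded $\kappa$ becomes the Polyak–Łojasiewicz (PL) condition (Chewi and Stromme, 2024), under which noiseless gradient descent reaches every accuracy.

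We answer these questions by studying the minimax query complexity of the problem. Section 2 fixes the setting. Section 3 gives upper and lower bounds for deterministic and for randomized algorithms. Section 4 returns to finite sums.

### 1.2 Contributions

Table 1 summarizes the main results.

**Table 1.** Queries needed to reach $F(\hat x)-\min F\le\epsilon$ under smoothness and LSI, for large $d$ and $\kappa$. The exponential entries are both upper and lower bounds. They hold up to polynomial factors and a further factor $(C\log K)^d$ in the deterministic column (for $K\le e^d$) or $C^d$ in the randomized column.

| Accuracy | Deterministic | Randomized |
|---|---|---|
| $\epsilon\ge 10Ld/\alpha$ | $\tilde O(\kappa)$ | $\tilde O(\kappa)$ |
| $\frac d\gamma(\frac12\log\kappa+8)\le\epsilon\le cLd/\alpha$ | $K^{d/2}$ | $\tilde O(\kappa K)$ |
| smaller $\epsilon$ | $K^{d/2}$ | $1\vee(\kappa\vee K)^{d/2}e^{-\gamma\epsilon}$ |

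Randomness therefore improves the accuracy attainable at polynomial cost by a factor of order $\kappa/\log\kappa$, and by no more. The deterministic lower bound persists if LSI holds at all lower temperatures. The randomized lower bound persists if it holds along the whole annealing path of higher temperatures.

The main technical step modifies a function at exponentially many arbitrary points while keeping its Log-Sobolev constant under control, uniformly in the temperature. We also improve the finite-sum complexity from $\tilde O((n+\sqrt nK)\kappa^2)$ to $\tilde O(n+\kappa\sqrt n+\kappa K)$.

### 1.3 Other Related Works

Naldi et al. (2026) analyze fixed-temperature Langevin optimization under smoothness and dissipativity, and Kontoyiannis and Meyn (2026) study restarted Langevin dynamics. Ozgul et al. (2026) show that a decaying noise schedule can give exponential gains on structured objectives. Zhang et al. (2017) and Jin et al. (2018) show how noise overcomes shallow local minima of a perturbed objective. To our knowledge, the minimax complexity of optimization under LSI has not been determined before.

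Resisting oracles and hidden wells go back to Nemirovski and Yudin (1983). Ma et al. (2019) and He and Zhang (2025) use hidden wells to compare sampling with optimization on classes defined without a prescribed Log-Sobolev constant. Zhou and Suzuki (2026) prove an $\Omega(\kappa)$ lower bound for sampling under LSI. Our randomized lower bound also hides a well, and the new task is to make it as deep as LSI permits.

An exponential gap between deterministic and randomized algorithms is classical for volume computation (Bárány and Füredi, 1987; Dyer et al., 1991). Kornowski (2026) recently proved one for finding stationary points of *nonsmooth* functions, which is the closest precedent for Theorem 1. For escaping saddle points of smooth functions, the usual rotation argument gives a deterministic lower bound that is only linear in $d$ (see Dragomir et al., 2026).

Sampling under LSI has also advanced since 2022. We compare with the results of Chen et al. (2026) and Guo et al. (2026) in Section 4.

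### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B(x,r)$ for a closed ball, and $\Delta$ for the Laplacian. The symbols $\vee$ and $\wedge$ mean maximum and minimum. Distributions are identified with their densities. The letters $c,C$ denote positive absolute constants that may change between occurrences. In our own bounds, $\tilde O$ hides only powers of $\log(e\kappa)$ and $\log(\Delta_0/\epsilon)$, where $\Delta_0$ is the initial gap. Throughout, $d\ge3$.

## 2 Preliminaries

### 2.1 Problem Setting and GLD

Let $F^*=\min F$. The Gibbs distribution $\nu\propto e^{-\gamma F}$ is stationary for GLD,

$$\mathrm dX_t=-\nabla F(X_t)\,\mathrm dt+\sqrt{2/\gamma}\,\mathrm d\mathbf B_t .$$

An algorithm knows the parameters of Section 2.3 and adaptively queries $x\mapsto(F(x),\nabla F(x))$. Its output $\hat x$ counts as a query, and it succeeds if $F(\hat x)-F^*\le\epsilon$.

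**Definition 1.** $Q_{\rm det}$ is the smallest query budget with which a deterministic algorithm succeeds on every $F$ satisfying Assumptions 1 to 3. $Q_{\rm rand}$ is the smallest budget with which a randomized algorithm succeeds on every such $F$ with probability at least $2/3$.

### 2.2 Algorithm

Let $F=\frac1n\sum_{i=1}^nf_i$, where $n=1$ is allowed. SVRG-LD corrects the gradient computed at the start of the epoch, and SARAH-LD corrects the estimate of the previous step. Algorithm 1 instead uses one reference point for each dyadic time scale. Nested reference points were introduced for optimization by Zhou et al. (2018).

**Algorithm 1 (Langevin dynamics with dyadic variance reduction).** The inputs are a step size $\eta$, a number of levels $m$, and batch sizes $B_0,\dots,B_{m-1}$. Draw $X_0\sim N(0,I/(\gamma L))$. For $k=0,1,\dots$:

1. If $2^m$ divides $k$, set $v_k=\nabla F(X_k)$.
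2. Otherwise let $2^j$ be the largest power of two dividing $k$, and put $k'=k-2^j$. Draw a multiset $I_k$ of $B_j$ independent uniform indices and set
$$v_k=v_{k'}+\frac1{B_j}\sum_{i\in I_k}\big(\nabla f_i(X_k)-\nabla f_i(X_{k'})\big).$$
3. Set $X_{k+1}=X_k-\eta v_k+\sqrt{2\eta/\gamma}\,\xi_k$ with a fresh $\xi_k\sim N(0,I)$.

We write $\rho_k$ for the law of $X_k$.

### 2.3 Assumptions

**Assumption 1.** $\nabla F$ is $L$-Lipschitz. In Section 4, so is every $\nabla f_i$.

**Assumption 2.** $e^{-\gamma F}$ is integrable, and $\nu$ satisfies LSI with constant $\alpha$:
$$\mathrm{Ent}_\nu(g^2)\le\frac2\alpha\,\mathbb E_\nu\|\nabla g\|^2 .$$
Equivalently, $H_\nu(\rho)\le J_\nu(\rho)/(2\alpha)$ for all $\rho$, where $H_\nu(\rho)=\mathbb E_\rho\log\frac\rho\nu$ and $J_\nu(\rho)=\mathbb E_\rho\|\nabla\log\frac\rho\nu\|^2$.

**Assumption 3.** $F(0)-F^*\le\Delta_0$, where $\Delta_0\ge3\epsilon$.

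We do not assume dissipativity. One always has $\kappa\ge1$ (Vempala and Wibisono, 2019). We use the following standard facts (Bakry et al., 2014, Chapters 5 and 9).

- **(F1)** LSI implies the Poincaré inequality $\mathrm{Var}_\nu(g)\le\alpha^{-1}\mathbb E_\nu\|\nabla g\|^2$ and Talagrand's inequality $W_2^2(\rho,\nu)\le\frac2\alpha H_\nu(\rho)$.
- **(F2)** $N(p,I/\beta)$ satisfies LSI with constant $\beta$. Pushing forward by a $2$-Lipschitz map divides the constant by at most $4$. Multiplying the density by a function with values in $[a_1,a_2]$ divides it by at most $a_2/a_1$ (Holley–Stroock).
- **(F3)** $\mathrm{Ent}_\nu(g^2)\le\mathrm{Ent}_\nu((g-\mathbb E_\nu g)^2)+2\mathrm{Var}_\nu(g)$ (Rothaus).

## 3 Main Results

The proofs of the results in this section are in Appendices A to C.

### 3.1 Complexity of Deterministic Algorithms

**Theorem 1.** Under Assumptions 1 to 3, the following hold.

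(a) If $K\le1/10$, gradient descent with step size $1/L$ succeeds after $\lceil2\kappa\log(2\Delta_0/\epsilon)\rceil$ steps.

(b) If $K>1/10$, then
$$Q_{\rm det}\le C\kappa\log(\Delta_0/\epsilon)+\kappa\big(C\sqrt K\log(e+K)\big)^d .$$

(c) If $d\ge C$, $\kappa\ge192$ and $C\le K\le e^d$, then
$$Q_{\rm det}\ge\big(c\sqrt K/\log K\big)^d .$$

The quantity $K^{d/2}$ is the size of a grid of resolution $\sqrt{\epsilon/L}$ in a ball of radius $\sqrt{d/\alpha}$, which is the radius that LSI guarantees for $\nu$. A deterministic algorithm can thus use LSI to localize the problem, but must then pay roughly the price of exhaustive search. Part (c) comes from the following stronger statement.

**Proposition 1.** Fix $L,\alpha,\epsilon$ with $d\ge C$ and $C\le K\le e^d$. There is a quadratic $F_0\ge0$ with the following property. For every set $\mathcal X\subset\mathbb R^d$ of at most $(c\sqrt K/\log K)^d$ points, there is an $L$-smooth $F\in C^\infty$ such that

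1. $F=F_0$ and $\nabla F=\nabla F_0$ on $\mathcal X$;
2. $F(0)\le0$ and $-3\epsilon\le F^*\le-2\epsilon$;
3. the Gibbs distribution of $F$ satisfies LSI with constant $\alpha$ for **every** $\gamma\ge d/\epsilon$.

**Corollary 1.1.** Assume the conditions of Proposition 1 and $\gamma\epsilon\ge d$. Suppose an algorithm uses $Q$ queries and $N_{\rm bits}$ random bits, and succeeds with positive probability on every admissible $F$. Then
$$2^{N_{\rm bits}}Q\ge(c\sqrt K/\log K)^d .$$
This remains true if each query returns all derivatives of $F$.

**Proof Sketch.** We hide a well at a point $p$ and cover it near each query by a bump. The difficulty is that exponentially many bumps can enclose a pocket, and a single spurious well destroys LSI at low temperature.

We therefore build all bumps at once from the potential $\sum_j\|x-x_j\|^{-k}$, with $k$ slightly below $d-2$. This potential is superharmonic, so it has no local minima, however the queries are arranged. A Moreau envelope then gives a dimension-free Hessian bound without increasing the Laplacian. Away from $p$, the resulting function has either a large gradient or a very negative Laplacian at every point. Comparing the associated Schrödinger operator with the harmonic oscillator turns this dichotomy into LSI.

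### 3.2 Complexity of Randomized Algorithms

Put $N=1\vee(\kappa\vee K)^{d/2}e^{-\gamma\epsilon}$.

**Theorem 2.** Under Assumptions 1 to 3, the following hold.

(a) If $\gamma\epsilon\ge\frac d2\log\kappa+8d$, then $Q_{\rm rand}=\tilde O(\kappa+\kappa K)=\tilde O(\kappa^2)$.

(b) For every $\epsilon$,
$$Q_{\rm rand}\le e^dN\cdot\mathrm{poly}\big(d,\kappa,\log(2+K),\log(\Delta_0/\epsilon)\big).$$
This is achieved by returning the best of several independent approximate samples from $\nu$.

(c) If $\kappa\ge192$, then $Q_{\rm rand}\ge c^dN/\kappa$. Moreover, $Q_{\rm rand}\ge2^d$ whenever $\gamma\epsilon\le\frac{d-1}2\log\kappa-Cd$. Both bounds remain true if LSI is assumed at every inverse temperature $\gamma'\le\gamma$, with constant $\alpha\gamma'/\gamma$.

Parts (a) and (c) place the transition from polynomial to exponential cost at
$$\epsilon=(1+o(1))\,\frac d{2\gamma}\log\kappa\qquad(d,\kappa\to\infty).$$
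Parts (b) and (c) give a worst-case counterpart to the observation of Kinoshita and Suzuki (2022) that annealing did not improve their bound. Under these assumptions, no schedule improves on repeated sampling at one temperature by more than $C^d$ times a polynomial.

**Corollary 2.1.** There are absolute constants $\kappa_0,K_0$ such that, for $\kappa=\kappa_0$, $K=K_0$, $\Delta_0=3\epsilon$ and all large $d$,
$$Q_{\rm rand}\le C\qquad\text{and}\qquad Q_{\rm det}\ge2^d .$$

Indeed, choose $K_0$ so that the base in Theorem 1(c) is at least $2$. Then choose $\kappa_0\ge192$ so that $\gamma\epsilon/d=\kappa_0/K_0\ge\frac12\log\kappa_0+8$.

**Proof Sketch.** The term $\frac d2\log\kappa$ is the entropy difference between the widest distribution allowed by LSI and the narrowest allowed by smoothness. This gives the upper bounds. For the lower bound, we hide a funnel of shape roughly $(d-1)\log\|x-p\|$ in a flat region. The energy gained on entering the funnel is offset by the entropy lost. The funnel can therefore be produced by a Lipschitz change of variables, which costs only a constant factor in LSI.

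## 4 An Application to Finite Sums

Above the threshold of Theorem 2, Algorithm 1 makes the cost of the noise additive to the cost of the sum.

**Theorem 3.** Under Assumptions 1 to 3, let $0<\eta\le1/(6L)$. Let $m$ be the largest integer with $2^mL\eta\le\kappa\wedge\sqrt n$, and set $B_j=\lceil m(2^j+32(2^jL\eta)^2)\rceil$. Then, for every multiple $k$ of $2^m$,
$$H_\nu(\rho_k)\le e^{-\frac{3\alpha\eta}{8\gamma}k}H_\nu(\rho_0)+16\,\eta L\kappa d. \tag{1}$$
If $\gamma\epsilon\ge\frac d2\log\kappa+8d$, suitable $\eta$ and $k$ give $F(X_k)-F^*\le\epsilon$, both in expectation and with probability at least $2/3$. The number of component gradients is
$$\tilde O\big(n+\kappa\sqrt n+\kappa K\big).$$

The proof is in Appendix D. When $K\le\sqrt n$, the bound is $\tilde O(n+\kappa\sqrt n)$. This is the optimal rate under the PL condition (Peng et al., 2026), although here $F$ may have many spurious local minima.

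Recent samplers can also be used for this task. The finite-sum sampler of Chen et al. (2026) costs $\tilde O(n+\kappa\sqrt{nd})$ at best, which Theorem 3 improves when $K\ll\sqrt{nd}$. The sampler of Guo et al. (2026) uses $n\kappa$ component gradients times a subpolynomial factor, which Theorem 3 improves when $K\ll n$.

**Remark 1.** By (1), a KL-divergence of $\delta$ costs $n+\kappa\sqrt n+\kappa^2d/\delta$ component gradients, up to logarithms. Kinoshita and Suzuki (2022) hypothesized that their order $(n+\sqrt n\,d/\delta)\kappa^2$ might be tight for variance-reduced Langevin schemes. It is not, even for Euler schemes. High-accuracy samplers remain preferable for small $\delta$, whereas optimization only needs $\delta\gtrsim d$.

## 5 Discussion and Conclusion

Some gaps remain. The exponential bounds match only up to the factors stated in Table 1, and Theorem 1(c) assumes $K\le e^d$. We prove no lower bound in the polynomial regime, so the term $\kappa K$ may be improvable. Theorem 1 shows that randomness is necessary, but not that it must be injected at every step. Finally, the results are worst-case, and further structure such as dissipativity can lower the second threshold when $\kappa$ is very large.

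In conclusion, LSI gives accuracy of order $\kappa d/\gamma$ without noise and $\frac d{2\gamma}\log\kappa$ with noise. Going substantially below either level costs exponentially many queries. A variance-reduced Langevin algorithm at one fixed temperature reaches the second level at a dimension-free cost.

## A Proof of Theorem 1(a) and (b)

### A.1 Preparation for the Proof

Smoothness and Jensen's inequality bound $e^{-\gamma F(x)}$ by a fixed multiple of $\int_{\mathbb B(x,1)}e^{-\gamma F}$. Hence $F$ tends to infinity at infinity and attains its minimum.

In Appendices A, C and D we work with
$$V(x)=\gamma\big(F(x/\sqrt{\gamma L})-F^*\big),\qquad \bar\epsilon=\gamma\epsilon=\kappa d/K .$$
Then $V$ is $1$-smooth, $\min V=V(x^*)=0$, and $\nu=e^{-V}/Z$ satisfies LSI with constant $1/\kappa$. The goal becomes $V(\hat x)\le\bar\epsilon$. Our algorithms use only gradients and differences of values, so they need not know $F^*$. Let $\bar x$ be the mean of $\nu$.

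Part (i) of the next lemma extends an entropy argument of Raginsky et al. (2017). Part (iv) tests LSI on a concentrated measure, as Chewi and Stromme (2024) do in the low-temperature limit.

**Lemma A.1.** For every distribution $\rho$ and every $x$:

(i) $\mathbb E_\rho V\le\frac d2\log\kappa+d+2H_\nu(\rho)$;

(ii) $V(x)-d\le H_\nu(N(x,I))\le V(x)+\frac d2\log(e\kappa)$;

(iii) $\|x-\bar x\|^2\le\kappa\,(2V(x)+d\log(e\kappa))$;

(iv) $V(x)\le\kappa\|\nabla V(x)\|^2+5\kappa d$.

*Proof.* Let $h$ denote differential entropy, so that $H_\nu(\rho)=\mathbb E_\rho V+\log Z-h(\rho)$. By (F1), $\mathbb E_\nu\|X-\bar x\|^2\le\kappa d$. We have $0\le V\le\frac12\|\cdot-x^*\|^2$, and Gaussians maximize entropy for a given second moment. Hence
$$\tfrac d2\log(2\pi)\le\log Z\le h(\nu)\le\tfrac d2\log(2\pi e\kappa). \tag{2}$$

(i) Put $H=H_\nu(\rho)$. By (F1), $(\mathbb E_\rho\|X-\bar x\|^2)^{1/2}\le\sqrt{\kappa d}\,(1+\sqrt{2H/d})$. Therefore $h(\rho)\le\frac d2\log(2\pi e\kappa)+\sqrt{2dH}$. Now use $\sqrt{2dH}\le d/2+H$ and (2).

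(ii) For $\rho=N(x,I)$ we have $|\mathbb E_\rho V-V(x)|\le d/2$ and $h(\rho)=\frac d2\log(2\pi e)$. Apply (2).

(iii) Combine (ii) with $\|x-\bar x\|^2\le W_2^2(N(x,I),\nu)\le2\kappa H_\nu(N(x,I))$.

(iv) We have $J_\nu(N(x,I))=\mathbb E\|\nabla V(X)-(X-x)\|^2\le2\|\nabla V(x)\|^2+8d$. Combine this with LSI, (ii) and $\kappa\ge1$. ∎

The next lemma rules out wide local minima at high levels.

**Lemma A.2.** Let $R\ge\sqrt d$ and $M=\frac32d+d\log(2R/\sqrt d)$. If $V\ge V(x)-d$ on $\Omega=\mathbb B(x,2R)$, then $V(x)\le M+4\kappa M^2/R^2$.

*Proof.* Let $A=\mathbb B(x,\sqrt d)$. Jensen's inequality gives $\int_{\mathbb B(z,\sqrt d)}e^{-V}\ge\mathrm{vol}(A)\,e^{-V(z)-d/2}$ for every $z$. Taking $z=x$ and $z=x^*$, we obtain
$$\nu(\Omega)\le e^M\nu(A),\qquad\nu(\Omega)\le e^{M-V(x)} .$$

We may assume $V(x)>M$. Define $\lambda>0$ by $4\kappa\lambda^2=V(x)-M$, and let $g(z)=\sinh(\lambda(2R-\|z-x\|)_+)$. Since $g$ vanishes outside $\Omega$, Jensen's inequality gives $\mathrm{Ent}_\nu(g^2)\ge\log(1/\nu(\Omega))\,\mathbb E_\nu g^2$. By LSI,
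$$4\kappa\lambda^2\,\mathbb E_\nu g^2\le2\kappa\,\mathbb E_\nu\|\nabla g\|^2=2\kappa\lambda^2\big(\mathbb E_\nu g^2+\nu(\Omega)\big).$$
Thus $\nu(A)\sinh^2(\lambda R)\le\mathbb E_\nu g^2\le\nu(\Omega)\le e^M\nu(A)$. It follows that $\lambda R\le M/2+\log3\le M$, which is the claim. ∎

### A.2 Main Proof

By Lemma A.1(iv), a gradient step decreases $V$ by at least $\frac12\|\nabla V\|^2\ge(V-5\kappa d)/(2\kappa)$. After $\lceil2\kappa\log(2\Delta_0/\epsilon)\rceil$ steps,
$$V\le5\kappa d+\bar\epsilon/2. \tag{3}$$
This is at most $\bar\epsilon$ if $K\le1/10$, which proves (a). Otherwise it is at most $10\kappa d$.

For (b), put $\ell=\log(e+K)$ and $R=18\ell\sqrt{Kd}$, and continue from the point in (3). At the current point $x$, query a $\sqrt{d/2}$-net of $\mathbb B(x,2R)$ of size at most $(C\ell\sqrt K)^d$. First-order expansions then estimate $V$ on the whole ball within $d/4$. If some estimate is at most $V(x)-3d/4$, move to that point and repeat.

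Each move lowers $V$ by at least $d/2$, so there are at most $20\kappa$ moves. When no move is possible, Lemma A.2 applies with $M\le6d\ell$ and gives
$$V(x)\le6d\ell+\tfrac49\,\kappa d/K\le6d\ell+\bar\epsilon/2 .$$
If $\bar\epsilon\ge12d\ell$, we are done.

Otherwise $V(x)\le12d\ell$ and $\kappa=K\bar\epsilon/d\le12K\ell$, so $\log(e\kappa)\le5\ell$. Lemma A.1(iii), applied at $x$ and at $x^*$, gives $\|x-x^*\|\le8\sqrt{\kappa d\ell}$. Query a $\sqrt{\bar\epsilon}$-net of the ball of this radius around $x$, of size at most $(1+16\sqrt{K\ell})^d$. Its best point satisfies $V\le\bar\epsilon/2$. ∎

## B Proof of Proposition 1, Theorem 1(c) and Corollary 1.1

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. In this appendix $d$ exceeds a sufficiently large absolute constant. Once a point $p$ has been chosen, we write $r=\|x-p\|$.

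### B.1 Preparation for the Proof

We first construct the bumps that cover the queries.

**Lemma B.1.** For each $a\in(0,1)$ there is $c_a>0$ with the following property. Let $4\le\ell\le d$ and $s=e^{-\ell/2}$, and let $x_1,\dots,x_Q$ be distinct points with $Q\le(c_a/(\ell s))^d$. Then there are $p\in\mathbb B(0,a)$ and a smooth $b:\mathbb R^d\to[0,1]$ such that

(i) $b(x_j)=1$ for all $j$, and $b=0$ on $\mathbb B(p,s)$;

(ii) $\|\nabla b\|\le C/s$ and $\|\nabla^2b\|\le C/s^2$;

(iii) $\Delta b+256\,d\,\big(\|\nabla b\|/r+b/r^2\big)\le1$ for $x\ne p$.

*Proof.* Let $k$ be the largest even integer not exceeding $d-2-d/\ell$, and let $\theta=1/(1000\ell)$.

*Step 1: choice of $p$.* For $p$ uniform in $\mathbb B(0,a)$ we have $\mathbb E\|x_j-p\|^{-k}\le\frac d{d-k}a^{-k}$, since the worst case is $x_j=0$. So some $p$ satisfies
$$\zeta:=\sum_j\Big(\frac s{\theta\|x_j-p\|}\Big)^k\le Qd\Big(\frac{1000\,\ell s}a\Big)^k\le d\Big(\frac{1000\,c_a}a\Big)^ds^{-(d-k)} .$$
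Since $d-k\le4+d/\ell$, we have $s^{-(d-k)}\le e^{3d}$. For small enough $c_a$,
$$\zeta\le e^{-2d}\le e^{-d}s^2. \tag{4}$$
In particular, $\|x_j-p\|\ge s/\theta\ge1000s$ for all $j$.

*Step 2: a subharmonic function vanishing at the queries.* Write $z_j=y-x_j$ and $r_j=\|z_j\|$, and define
$$D(y)=\Big(1+\sum_j(s/r_j)^k\Big)^{-2/k},\qquad D(x_j)=0 .$$
Near $x_j$, $D$ is $r_j^2$ times a smooth positive function, because $k$ is even. Hence $D$ is smooth, and $0\le D\le1\wedge(r_j^2/s^2)$ for all $j$. Away from the queries put
$$w_j=(s\sqrt D/r_j)^k,\qquad\xi=\sum_jw_j\frac{z_j}{r_j^2},\qquad\tau=\sum_j\frac{w_j}{r_j^2}.$$
Then $\sum_jw_j=1-D^{k/2}\in[1-D,1]$. Differentiating gives
$$\nabla D=2D\xi,\qquad\nabla^2D=2D\Big[\tau I-(k+2)\Big(\sum_jw_j\frac{z_jz_j^\top}{r_j^4}-\xi\xi^\top\Big)\Big].$$
The matrix in parentheses is positive semidefinite by Cauchy–Schwarz, and its trace is at most $\tau$. Therefore
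$$\|\nabla D\|\le\frac2s\sum_jw_j,\qquad\nabla^2D\preceq\frac2{s^2}I,\qquad\Delta D\ge2(d-k-2)D\tau\ge\frac{2d}\ell D\tau. \tag{5}$$

*Step 3: regularization.* Following Lasry and Lions (1986), set
$$b_1(x)=\min_y\big\{1-D(y)+2\|x-y\|^2/s^2\big\}\in[0,1].$$
By (5) the objective is strongly convex in $y$. Its minimizer $y=y(x)$ is therefore smooth, and is characterized by $x=y-\frac{s^2}4\nabla D(y)$. In particular $\|x-y\|\le s/2$, $y(x_j)=x_j$ and $b_1(x_j)=1$.

With $A=-\nabla^2D(y)\succeq-2s^{-2}I$, we have
$$\nabla b_1(x)=-\nabla D(y),\qquad\nabla^2b_1(x)=A(I+s^2A/4)^{-1}\preceq A .$$
The eigenvalues of $\nabla^2b_1$ lie in $[-4/s^2,4/s^2]$. Evaluating $D,\tau,w_j,r_j$ at $y(x)$ from now on, we obtain
$$\Delta b_1\le-\frac{2d}\ell D\tau,\qquad b_1=1-D+\frac{s^2}8\|\nabla D\|^2\le2\sum_jw_j. \tag{6}$$

*Step 4: the differential inequality.* Let $r\ge s$, and suppose $x$ is not a query. Call $j$ *near* if $r_j\le\theta\sqrt D\,\|x_j-p\|$. By the definitions of $w_j$ and $\zeta$, the remaining indices have total weight at most $\zeta$.

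A near index satisfies $\|x_j-p\|\le r_j+s/2+r\le\theta\|x_j-p\|+\frac32r$. Hence $\|x_j-p\|\le2r$ and $r_j\le2\theta r\sqrt D$. We split the sums into near and remaining indices, and use $D/r_j\le1/s$ for the latter. This gives
$$\|\nabla b_1\|\le2D\sum_j\frac{w_j}{r_j}\le4\theta rD\tau+\frac{2\zeta}s,\qquad b_1\le8\theta^2r^2D\tau+2\zeta. \tag{7}$$
By (4), $\|\nabla b_1\|/r+b_1/r^2\le6\theta D\tau+4e^{-d}$. Since $256\cdot6\theta\le2/\ell$, (6) shows that $b_1$ satisfies (iii) with right-hand side $1024de^{-d}\le1$. By continuity, this also holds at the queries.

*Step 5: cutoff.* Let $b=(1-\chi(r/s))\,b_1$. Properties (i) and (ii) are immediate, and (iii) remains to be checked only for $s\le r\le2s$. No index is near there, because $\|x_j-p\|\ge1000s$. So $b_1\le2\zeta$, $\|\nabla b_1\|\le2\zeta/s$ and $\Delta b_1\le0$. The left-hand side of (iii) is then at most $Cd\zeta/s^2\le Cde^{-d}\le1$. ∎

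We now define the hard function. Let $\tilde\chi(t)=\int_0^\infty\chi(t-v/d)e^{-v}\mathrm dv$. It equals $1$ for $t\le1$ and is at most $e^{-d}$ for $t\ge3$. Its first two derivatives are bounded by absolute constants. Integration by parts gives $\tilde\chi'=d(\chi-\tilde\chi)\in[-d\tilde\chi,0]$.

For a small absolute constant $c_0\le1/100$, take $p$ and $b$ from Lemma B.1 with $a=c_0/4$, and set
$$W(x)=\big(c_0+\langle p,x\rangle\chi(\|x\|)\big)\tilde\chi(\|x\|),\qquad\Phi=\tfrac12\|x\|^2-W(1-b).$$
The first factor of $W$ lies in $[c_0/2,3c_0/2]$, and its first two derivatives are at most $Cc_0$. We can therefore fix $c_0$ so that
$$0\le W\le\tfrac1{20},\qquad\|\nabla W\|\le\tfrac1{20}\wedge2dW,\qquad\|\nabla^2W\|\le\tfrac1{20}. \tag{8}$$

We have $\Phi(p)=-c_0-\frac12\|p\|^2$, and
$$\Phi=\Phi(p)+\tfrac12r^2+G,\qquad G=c_0+\langle p,x\rangle-W(1-b).$$
For $r\le\frac12$ we have $W=c_0+\langle p,x\rangle$, so $G=Wb\in[0,\frac1{20}]$. For $r\ge\frac12$ we have $|G|\le\frac52c_0+\frac{c_0}4\|x\|\le r^2/4$.

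**Lemma B.2.** Let $\beta\ge200d$ and $U=\beta^2\|\nabla\Phi\|^2-2\beta\Delta\Phi$. Then
$$U\ge\beta^2r^2-2\beta d-\beta/10+\beta dG\qquad\text{if }\beta r^2\le16d, \tag{9}$$
$$U\ge\beta d(1+r^2)\qquad\text{if }\beta r^2\ge4d. \tag{10}$$

*Proof.* First let $0<r\le\frac12$. Here $\nabla W=p$, $\Delta W=0$ and $\|p\|\le W$, so $\|\nabla G\|\le W(b+\|\nabla b\|)$. Put $\sigma=\|\nabla G\|/r$. By Lemma B.1(iii) and $1/r\ge2$,
$$\Delta G\le W\big(\Delta b+2\|\nabla b\|\big)\le\tfrac1{20}-128d(\sigma+G).$$
Since $\|\nabla\Phi\|\ge r|1-\sigma|$ and $(1-\sigma)^2+2\sigma\ge1$,
$$\begin{aligned}U&\ge\beta^2r^2(1-\sigma)^2+256\beta d(\sigma+G)-2\beta d-\beta/10\\&\ge(\beta^2r^2\wedge128\beta d)+\beta dG-2\beta d-\beta/10 .\end{aligned}$$
This proves (9), whose range lies inside $r\le\frac12$ (the point $p$ follows by continuity). It also proves (10) for $r\le\frac12$.

Now let $r\ge\frac12$ and put $g=W\|\nabla b\|$. By (8) and Lemma B.1(iii),
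$$\|\nabla\Phi\|\ge r-\tfrac1{10}-g,$$
$$\Delta\Phi=d-(1-b)\Delta W+2\langle\nabla W,\nabla b\rangle+W\Delta b\le1.1d+dg\,(4-256/r).$$
If $g\le\frac15$, then $\|\nabla\Phi\|\ge0.4r$ and $\Delta\Phi\le2d$. Hence $U\ge32\beta dr^2-4\beta d\ge\beta d(1+r^2)$.

If $g>\frac15$, then $\|x\|\le3$, because $g\le Ce^{-d}/s\le Ce^{-d/2}$ outside that ball. So $r\le4$ and $\Delta\Phi\le-10d$. Hence $U\ge20\beta d\ge\beta d(1+r^2)$. ∎

**Lemma B.3.** For every $\beta\ge200d$, the distribution $\mu\propto e^{-\beta\Phi}$ satisfies LSI with constant $d/3$.

*Proof.* Let $\mu_0=N(p,I/\beta)$, with normalizing constant $Z_0=\int e^{-\beta r^2/2}$. The bounds on $G$ give
$$\int e^{-\beta(r^2/2+G)}\le Z_0+\int_{r\ge1/2}e^{-\beta r^2/4}\le Z_0(1+2^de^{-\beta/32})\le2Z_0 .$$
Hence
$$\log(\mu_0/\mu)\le\beta G+1. \tag{11}$$

It suffices to consider smooth $g$ that are constant outside a compact set. Put $\phi=g\sqrt\mu$, and let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm. Integration by parts gives
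$$4\,\mathbb E_\mu\|\nabla g\|^2=\mathcal Q(\phi):=\int4\|\nabla\phi\|^2+U\phi^2 .$$
Let $\mathcal Q_0\ge0$ be the corresponding form for $\mu_0$, in which $U$ is replaced by $\beta^2r^2-2\beta d$.

*Step 1: localization.* We use the IMS localization formula (see Simon, 1983). Let $\vartheta$ equal $0$ for $r\le2\sqrt{d/\beta}$, equal $\pi/2$ for $r\ge4\sqrt{d/\beta}$, and be linear in $r$ in between. Put $\phi_1=\phi\cos\vartheta$ and $\phi_2=\phi\sin\vartheta$. Then
$$\mathcal Q(\phi_1)+\mathcal Q(\phi_2)=\mathcal Q(\phi)+4\int\|\nabla\vartheta\|^2\phi^2\le\mathcal Q(\phi)+\frac{\pi^2\beta}{4d}\|\phi\|_2^2 .$$
Applying (9) to $\phi_1$ and (10) to $\phi_2$, we get
$$S_1+S_2\le\mathcal Q(\phi)+\beta\|\phi\|_2^2, \tag{12}$$
where
$$S_1=\mathcal Q_0(\phi_1)+\beta d\int G\phi_1^2,\qquad S_2=\int4\|\nabla\phi_2\|^2+\beta d(1+r^2)\phi_2^2 .$$
Note that $G\ge0$ on the support of $\phi_1$.

*Step 2: a Poincaré inequality.* Subtracting a constant from $g$ does not change $\mathcal Q(\phi)$. Choose the constant so that $\int\phi_1\sqrt{\mu_0}=0$. The Gaussian Poincaré inequality then gives $S_1\ge4\beta\|\phi_1\|_2^2$, and clearly $S_2\ge4\beta\|\phi_2\|_2^2$. So (12) yields
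$$3\beta\,\mathrm{Var}_\mu(g)\le\mathcal Q(\phi). \tag{13}$$

*Step 3: entropy.* For arbitrary $g$, the Gaussian LSI and (11) give, for $i=1,2$,
$$\mathrm{Ent}_\mu\Big(\frac{\phi_i^2}\mu\Big)=\mathrm{Ent}_{\mu_0}\Big(\frac{\phi_i^2}{\mu_0}\Big)+\int\phi_i^2\log\frac{\mu_0}\mu\le\frac{\mathcal Q_0(\phi_i)}{2\beta}+\int(\beta G+1)\phi_i^2\le\frac{S_i}d+\|\phi_i\|_2^2 .$$
The last step uses $2\beta\ge d$ and, for $i=2$, the bound $G\le1+r^2/4$. Entropy is convex and $1$-homogeneous, hence subadditive. By (12),
$$\mathrm{Ent}_\mu(g^2)\le\frac1d\big(\mathcal Q(\phi)+(\beta+d)\,\mathbb E_\mu g^2\big).$$
Apply this to $g-\mathbb E_\mu g$, and then use (F3) and (13):
$$\mathrm{Ent}_\mu(g^2)\le\frac{\mathcal Q(\phi)+(\beta+3d)\mathrm{Var}_\mu(g)}d\le\frac3{2d}\mathcal Q(\phi)=\frac6d\,\mathbb E_\mu\|\nabla g\|^2 .\qquad∎$$

### B.2 Main Proof

*Proof of Proposition 1.* Put $\lambda=2\epsilon/c_0$ and $R^2=d/(3\alpha)$. Construct $\Phi$ for the points $\mathcal X/R$, with $s$ chosen below, and let
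$$F(x)=\lambda\Phi(x/R),\qquad F_0(x)=\lambda\|x\|^2/(2R^2).$$
By Lemma B.1(ii) and (8), $\|\nabla^2F\|\le C\lambda/(R^2s^2)\le C_1L/(Ks^2)$ for an absolute constant $C_1\ge1$. Choose $s^{-2}=e^\ell=K/C_1$. Then $F$ is $L$-smooth, $4\le\ell\le d$, and Lemma B.1 accommodates $(c\sqrt K/\log K)^d$ points.

At each query $b$ attains its maximum $1$, so $\nabla b=0$ there. This gives property 1. Property 2 follows from $\Phi(0)\le0$, $\Phi(p)\le-c_0$ and $\Phi\ge-\frac32c_0$. If $\gamma\ge d/\epsilon$, then $\beta=\gamma\lambda\ge200d$. Lemma B.3 and rescaling give the Log-Sobolev constant $d/(3R^2)=\alpha$, which is property 3. ∎

*Proof of Theorem 1(c).* Suppose $\gamma\epsilon\ge d$, and consider an algorithm with budget $Q\le(c\sqrt K/\log K)^d$. Answer its first $Q$ queries according to $F_0$, and let $\mathcal X$ be the set of queried points. On the function $F$ of Proposition 1 it receives the same answers. Its output therefore satisfies $F(\hat x)\ge0\ge F^*+2\epsilon$, and it fails.

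If $\gamma\epsilon<d$, the bound (14) of Appendix C gives $Q_{\rm det}\ge Q_{\rm rand}\ge(c\sqrt K)^d$. ∎

*Proof of Corollary 1.1.* For the first claim, let $\mathcal X$ be the union of the query sets against $F_0$ over all $2^{N_{\rm bits}}$ seeds, and argue as above.

For the second, fix $\beta=\gamma\lambda$ and let $\psi(t)=t(1-\chi(\beta t))$. Replace $1-b$ by $\psi(1-b)$ in the definition of $\Phi$. The new function equals $\frac12\|x\|^2$ on a neighborhood of each query, so all derivatives agree there. Property 2 is unaffected.

We have $|\psi'(t)|+|t\psi''(t)|\le C$. Since $1-b$ is nonnegative with Hessian at most $C/s^2$, we also have $\|\nabla b\|^2\le C(1-b)/s^2$. The Hessian of the new function is therefore still at most $C/s^2$. Finally, $\beta\Phi$ increases by an amount in $[0,\frac1{10}]$, so (F2) gives LSI with constant $d/4$. Rescaling with $R^2=d/(4\alpha)$ completes the proof. ∎

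## C Proof of Theorem 2

Part (a) is Theorem 3 with $n=1$, together with $K\le\kappa$. We prove (b) and (c).

### C.1 Preparation for the Proof

We use the following guarantee for the proximal sampler (Fan et al., 2023; Altschuler and Chewi, 2024; see also Chen et al., 2026, Theorem 3.4 and Lemma 2.1, with exact gradients).

**Theorem C.1 (known).** Let $V$ be $1$-smooth, and let $\nu\propto e^{-V}$ satisfy LSI with constant $1/\kappa$. Suppose we can sample from a distribution $\mu_0\le e^{D_0}\nu$. Then a sample within total variation distance $\delta$ of $\nu$ can be produced with an expected number of queries polynomial in $d$, $\kappa$, $D_0$ and $\log(1/\delta)$.

**Lemma C.1.** $\nu(V\le\bar\epsilon)\ge1/(4e^dN)$.

*Proof.* We may assume $\nu(V\le\bar\epsilon)<\frac14$. By Markov's inequality, $\Omega=\mathbb B(\bar x,\sqrt{2\kappa d})$ has mass at least $\frac12$. Hence
$$\tfrac14\le\nu(\Omega\cap\{V>\bar\epsilon\})\le e^{-\bar\epsilon}\,\mathrm{vol}(\Omega)/Z .$$
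Put $t=\bar\epsilon\wedge d$. Since $V\le t$ on $\mathbb B(x^*,\sqrt{2t})$,
$$\nu(V\le\bar\epsilon)\ge e^{-t}\Big(\frac t{\kappa d}\Big)^{d/2}\frac{\mathrm{vol}(\Omega)}Z\ge\frac14e^{\bar\epsilon-d}(\kappa\vee K)^{-d/2}.\qquad∎$$

**Lemma C.2.** Let $\mu_1,\mu_2$ be finite measures with positive continuous densities. Suppose they agree outside $\mathbb B(z,R)$ and are rotation invariant about $z$ inside it. Put $\omega=\mu_2(\mathbb B(z,R))/\mu_1(\mathbb B(z,R))$, and define $T:[0,R]\to[0,R]$ by
$$\mu_2(\mathbb B(z,T(r)))=\omega\,\mu_1(\mathbb B(z,r)).$$
If $T'\le2$, then, after normalization, the Log-Sobolev constant of $\mu_2$ is at least that of $\mu_1$ divided by $4(\omega\vee\omega^{-1})$.

*Proof.* Since $T(0)=0$, we also have $T(r)\le2r$. The map that acts on radii by $T$ inside the ball, and is the identity outside, is therefore $2$-Lipschitz. It pushes $\mu_1$ to the measure equal to $\mu_2/\omega$ inside the ball and to $\mu_2$ outside. Apply (F2). ∎

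For the lower bound we drop the normalization $\min V=0$. Let $a=48/\kappa\le\frac14$ and $R=\frac14\sqrt{d/a}$. Let $V_0$ be the radial function with $V_0(0)=0$ and
$$V_0'(r)=2a(r-R)_+\wedge ar .$$
It is nonnegative and $\frac12$-smooth, and it vanishes on $\mathbb B(0,R)$.

**Lemma C.3.** For $0<t\le1$, the distribution proportional to $e^{-tV_0}$ satisfies LSI with constant $ta/6$.

*Proof.* Let $V_1(r)=ar^2/2-aR^2$, which equals $V_0$ for $r\ge2R$. On $[0,2R]$ we have $|V_i|\le d/16$ and $0\le rV_i'\le d/4$ for $i=0,1$. Put $g_i=r^{d-1}e^{-tV_i}$ and $\Gamma_i(r)=\int_0^rg_i$. Then $\frac34dg_i\le(rg_i)'\le dg_i$, so
$$rg_i/d\le\Gamma_i\le\tfrac43\,rg_i/d .$$
Hence $\omega=\Gamma_0(2R)/\Gamma_1(2R)\in[\frac34,\frac43]$. The relation $\Gamma_0(T)=\omega\Gamma_1(r)$ gives $(T/r)^d\le\frac{16}9e^{d/8}$, so $T/r\le\frac32$. Therefore
$$T'=\frac{g_1(r)/\Gamma_1(r)}{g_0(T)/\Gamma_0(T)}\le\frac{4T}{3r}\le2 .$$
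Apply Lemma C.2, starting from the Gaussian $e^{-tV_1}$, whose constant is $ta$. ∎

We now add the funnel. Given $A>0$, put $\sigma=C_2\sqrt d$ and $R_1=\sigma(A\vee\sqrt A)$. With the cutoff $\chi$ of Appendix B, let
$$q(r)=(1+r^2/\sigma^2)^{-1/2},\qquad\Lambda(r)=1+\tfrac A8\,q(r)\,\chi(2r/R_1),$$
$$V_p(x)=V_0(x)-(d-1)\log\Lambda(\|x-p\|).$$

**Lemma C.4.** Let $C_2$ be a large absolute constant, $R_1\le R/2$ and $\|p\|\le R/2$. Then $V_p$ is $1$-smooth. For every $0<t\le1$, the distribution proportional to $e^{-tV_p}$ satisfies LSI with constant $t/\kappa$.

*Proof.* Regard $q$ and $\Lambda$ as functions on $\mathbb R^d$. For $j=1,2$ we have $\|\nabla^jq\|\le Cq/\sigma^j$. The $j$-th derivative of the cutoff is at most $C/R_1^j$ and is supported in $r\ge R_1/2$. On that set,
$$Aq\le2\wedge(R_1/\sigma)^2\le2(R_1/\sigma)^j .$$
The product rule gives $\|\nabla^j\Lambda\|\le C\Lambda/\sigma^j$. Thus $(d-1)\|\nabla^2\log\Lambda\|\le Cd/\sigma^2\le\frac12$, and $V_p$ is $1$-smooth.

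Next, $(rq)'\ge0$ and $Aqr\le A\sigma\le R_1$. Hence
$$(r\Lambda)'\ge1-\frac{Aqr}{4R_1}\,|\chi'|\ge\frac12 .$$
Put $S=r\Lambda^t$. By the weighted AM–GM inequality,
$$S'=(1-t)\Lambda^t+t\Lambda^{t-1}(r\Lambda)'\ge\big((r\Lambda)'\big)^t\ge\tfrac12 .$$

We apply Lemma C.2 on $\mathbb B(p,R_1)$, where $V_0=0$, with $\mu_1=e^{-tV_0}$ and $\mu_2=e^{-tV_p}$. Up to a common factor, the two masses of $\mathbb B(p,r)$ are $r^d$ and $\Gamma(r)=d\int_0^rS^{d-1}$. Since $S\ge r$ and $S'\ge\frac12$, we have $r^d\le\Gamma\le2S^d$. As $S(R_1)=R_1$, this gives $\omega\in[1,2]$.

The inverse of $T$ is $(\Gamma/\omega)^{1/d}$, and its derivative is $S^{d-1}\Gamma^{1/d-1}\omega^{-1/d}\ge\frac12$. So $T'\le2$. By Lemmas C.2 and C.3, the Log-Sobolev constant is at least $ta/48=t/\kappa$. ∎

### C.2 Main Proof

*Proof of (b).* If $K\le1/10$, Theorem 1(a) applies. Otherwise (3) provides a point $x_0$ with $V(x_0)\le10\kappa d$. Since $\|\nabla V\|^2\le2V$, we have $V(x)\le2V(x_0)+\|x-x_0\|^2$. By (2), the Gaussian $\mu_0=N(x_0,I/2)$ therefore satisfies
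$$\mu_0\le(2e\kappa)^{d/2}e^{20\kappa d}\,\nu .$$

Apply Theorem C.1 with $\delta=1/(8e^dN)$. By Lemma C.1, each sample succeeds with probability at least $\delta$. The best of $\lceil2/\delta\rceil$ independent samples fails with probability at most $e^{-2}$. Stopping at ten times the bound on the expected cost adds at most $1/10$ to the failure probability. ∎

*Proof of (c).* Put $u=\bar\epsilon/(d-1)$ and $A=16(e^u-1)$. Then $R_1\le C\sqrt d\,e^u(1\wedge\sqrt u)$, so
$$R/(2R_1)\ge c\sqrt{\kappa\vee K}\,e^{-u}.$$
We claim that $Q_{\rm rand}\ge\frac23(R/(2R_1))^d$. This is trivial if $R_1>R/2$, so assume the opposite, and let $p$ be uniform in $\mathbb B(0,R/2)$.

We have $\min V_p=-(d-1)\log(2e^u-1)\in[-2\bar\epsilon,-\bar\epsilon)$ and $V_p(0)\le0$. By Lemma C.4, $V_p$ satisfies Assumptions 1 to 3, as well as the additional assumption at every $\gamma'=t\gamma\le\gamma$. Outside $\mathbb B(p,R_1)$ it equals $V_0\ge0$, so a successful output must lie in that ball.

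Fix the random seed of an algorithm with budget $Q$, and run it on $V_0$. Unless one of its queries lies in $\mathbb B(p,R_1)$, the run on $V_p$ is identical and fails. The success probability, averaged over $p$ and the seed, is therefore at most $Q(2R_1/R)^d$. This proves the claim, and hence
$$Q_{\rm rand}\ge\Big(c\sqrt{\kappa\vee K}\,e^{-\gamma\epsilon/(d-1)}\Big)^d. \tag{14}$$

The bound $2^d$ follows at once. The bound $c^dN/\kappa$ is trivial if $N=1$. If $N>1$, the right-hand side of (14) equals $c^dNe^{-u}$. In that case either $\bar\epsilon\le d$, or $K\le\kappa$ and $e^{\bar\epsilon}\le\kappa^{d/2}$. Both alternatives give $e^u\le e^2\kappa$. ∎

## D Proof of Theorem 3

We use the normalization of Appendix A, in which the step size becomes $L\eta$. We denote it by $\eta\le\frac16$ again. Interpolate the iterates by
$$\mathrm dY_t=-v_{\lfloor t/\eta\rfloor}\,\mathrm dt+\sqrt2\,\mathrm d\mathbf B_t,\qquad Y_{k\eta}=X_k .$$
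Let $\pi_t$ be the law of $Y_t$, and put
$$H(t)=H_\nu(\pi_t),\qquad e_t=v_{\lfloor t/\eta\rfloor}-\nabla V(Y_t),\qquad\mathcal R(s,t)=\int_s^t\mathbb E\|e_u\|^2\mathrm du .$$
All second moments are finite because the gradients are Lipschitz.

### D.1 Preparation for the Proof

The Fokker–Planck computation of Vempala and Wibisono (2019), carried out for stochastic gradients in the proof of Theorem A.1 of Kinoshita and Suzuki (2022), gives
$$H'(t)=-J_\nu(\pi_t)-\mathbb E\big\langle e_t,\nabla\log\tfrac{\pi_t}\nu(Y_t)\big\rangle .$$
By Young's inequality and LSI, $H'\le-H/\kappa+\frac12\mathbb E\|e_t\|^2$. Therefore
$$H(t)\le e^{-(t-s)/\kappa}H(s)+\tfrac12\mathcal R(s,t). \tag{15}$$

The next lemma shows that the process moves faster than Brownian motion only at the expense of relative entropy or gradient error. Its proof combines the method of Davies (1987) with a change of measure, in the spirit of Peyre (2008).

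**Lemma D.1.** For $s<t$, the quantity $\mathcal D(s,t)=4(H(s)-H(t))+2\mathcal R(s,t)$ is nonnegative, and
$$\mathbb E\|Y_t-Y_s\|^2\le(t-s)\big(\mathcal D(s,t)+3d\big).$$

*Proof.* Put $\tau=t-s$. Let $P_\tau$ be the Langevin semigroup of $V$, and let $\Pi$ be the law of the endpoints $(Z_0,Z_\tau)$ of the stationary Langevin diffusion. Girsanov's theorem, applied conditionally on the past and on the minibatch indices, and convexity of the KL-divergence give
$$\mathrm{KL}\big(\mathrm{Law}(Y_s,Y_t)\,\|\,\Pi\big)\le H(s)+\tfrac14\mathcal R(s,t). \tag{16}$$
The left-hand side is at least $H(t)$, so $\mathcal D(s,t)\ge0$.

Let $f,g\ge0$ have unit norm in $L^2(\nu)$, let $\theta\in\mathbb R^d$, and let $\psi$ be bounded and $\|\theta\|$-Lipschitz. For $u=P_\tau(e^{-\psi}f)$,
$$\frac{\mathrm d}{\mathrm d\tau}\int e^{2\psi}u^2\mathrm d\nu=-2\int e^{2\psi}\big(\|\nabla u\|^2+2u\langle\nabla u,\nabla\psi\rangle\big)\mathrm d\nu\le2\|\theta\|^2\int e^{2\psi}u^2\mathrm d\nu .$$
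Hence $\|e^\psi P_\tau(e^{-\psi}f)\|_{L^2(\nu)}\le e^{\tau\|\theta\|^2}$. Let $\psi$ run through truncations of $\langle\theta,\cdot\rangle$. Reversibility, Cauchy–Schwarz and Fatou's lemma give
$$\mathbb E_\Pi\big[f(Z_0)g(Z_\tau)e^{\langle\theta,Z_\tau-Z_0\rangle}\big]\le e^{\tau\|\theta\|^2}.$$
Averaging over $\theta\sim N(0,I/(4\tau))$ yields
$$\mathbb E_\Pi\big[f(Z_0)g(Z_\tau)e^{\|Z_\tau-Z_0\|^2/(8\tau)}\big]\le2^{d/2}.$$

Take $f=\sqrt{\pi_s/\nu}$ and $g=\sqrt{\pi_t/\nu}$. The Donsker–Varadhan inequality and (16) give
$$\frac{H(s)+H(t)}2+\frac{\mathbb E\|Y_t-Y_s\|^2}{8\tau}\le H(s)+\frac{\mathcal R(s,t)}4+\frac d2\log2 .$$
The claim follows because $4\log2<3$. ∎

### D.2 Main Proof

*One epoch.* Put $T=2^m\eta$ and $\tau_j=2^j\eta$. Shift time so that the epoch is $[0,T]$, and abbreviate $\mathcal R=\mathcal R(0,T)$ and $\mathcal D=\mathcal D(0,T)$. Since $\mathcal D(s,t)$ is additive over adjacent intervals, Lemma D.1 gives
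$$S_j:=\sum_{0\le i<T/\tau_j}\mathbb E\|Y_{(i+1)\tau_j}-Y_{i\tau_j}\|^2\le\tau_j\mathcal D+3dT .$$

Let $E_k=\mathbb E\|v_k-\nabla V(X_k)\|^2$, so that $E_0=0$. The minibatch correction at step $k$ is conditionally unbiased, so
$$E_k\le E_{k'}+\mathbb E\|X_k-X_{k'}\|^2/B_j .$$
When this recursion is unrolled, the term created at $k$ enters exactly the $2^j$ indices $k,\dots,k+2^j-1$. Hence $\eta\sum_{k<2^m}E_k\le\sum_j\tau_jS_j/B_j$.

Within a step we also have $\mathbb E\|Y_t-X_k\|^2\le\mathbb E\|X_{k+1}-X_k\|^2$. The batch sizes satisfy $\sum_j\tau_j/B_j\le\eta$ and $\sum_j\tau_j^2/B_j\le\frac1{32}$. Therefore
$$\mathcal R\le2\eta S_0+2\sum_{j<m}\frac{\tau_jS_j}{B_j}\le\frac{\mathcal D}8+12\eta dT .$$
Substituting the definition of $\mathcal D$ gives $\mathcal R\le\frac23(H(0)-H(T))+16\eta dT$. By (15) and $T\le\kappa$,
$$H(T)\le\frac{1+3e^{-T/\kappa}}4H(0)+6\eta dT\le\Big(1-\frac{3T}{8\kappa}\Big)H(0)+6\eta dT .$$
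Iterating over epochs proves (1).

*Gradient complexity.* An epoch uses
$$n+\sum_{j<m}2^{m-j}B_j=O(n+m^2T/\eta+mT^2)$$
component gradients. To reach $H\le\delta$, take $\eta=\frac16\wedge\frac\delta{32\kappa d}$ and run $O(\frac\kappa T\log(2+H_\nu(\rho_0)/\delta))$ epochs. Since $T$ is within a factor $2$ of $\kappa\wedge\sqrt n$, the total cost is
$$O\Big(\big(n+m\kappa\sqrt n+m^2\kappa/\eta\big)\log\big(2+H_\nu(\rho_0)/\delta\big)\Big). \tag{17}$$

*Optimization.* Put $\delta=\frac16(\bar\epsilon-\frac d2\log\kappa-7d)$. By hypothesis $\delta\ge d/6$, and therefore $\delta\ge\bar\epsilon/(48\log(e\kappa))$. It follows that $m=O(\log(e\kappa))$ and $1/\eta=O(1+K\log(e\kappa))$. By Lemma A.1(ii), $H_\nu(\rho_0)/\delta=O((\Delta_0/\epsilon)\log(e\kappa))$. So (17) is $\tilde O(n+\kappa\sqrt n+\kappa K)$.

Let $\rho$ be the law of the output. Lemma A.1(i) gives $\mathbb E_\rho V\le\bar\epsilon$. Suppose that $A=\{V>\bar\epsilon\}$ had $\rho(A)>\frac13$. Since $\rho(A)H_\nu(\rho(\cdot\mid A))\le H_\nu(\rho)+\log2$, the same lemma applied to $\rho(\cdot\mid A)$ would give
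$$\bar\epsilon<\tfrac d2\log\kappa+d+6(\delta+\log2)\le\bar\epsilon,$$
which is a contradiction. Thus the output succeeds with probability at least $2/3$. ∎
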